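# A Direct Analysis of FairShare for Online Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online selection problem, each arriving customer must be accepted or rejected at once. The total cost is a nondecreasing production cost for the accepted customers plus a penalty for each rejected one. Elmachtoub and Levi showed that, given a cross-monotonic, $(\beta,\gamma)$-budget balanced, $\alpha$-summable cost sharing scheme, their FairShare algorithm with parameter $c>0$ is $\max(1+\gamma c,\ \alpha(N)/c+\gamma\beta)$-competitive on $N$ customers. We give a short, self-contained proof of this theorem for the same algorithm, with the same assumptions and constants. The proof applies budget balance to one explicit set and to the optimal solution, and applies summability to one explicit ordering. It requires no structural lemma about the Moulin mechanism that FairShare simulates.

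## 1. Introduction

A supplier with economies of scale cannot tell how expensive a customer will be to serve until it knows who else will be served. Often, however, it must answer each request before seeing the next. Elmachtoub and Levi [1] proposed a general rule for this situation, called *FairShare*. At each arrival, the supplier runs a cost sharing mechanism on everyone seen so far, and accepts the newcomer if the mechanism serves them. The main theorem of [1] turns three standard properties of the cost shares into a competitive ratio. This paper gives a simpler proof of that theorem.

**1.1. Models.** We work in the general model of [1], in which rejection costs are arbitrary nonnegative numbers and the arrival sequence is adversarial. The production cost may be any nondecreasing set function that vanishes on the empty set and has a cross-monotonic, approximately budget balanced, summable cost sharing scheme.

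**1.2. Contributions.** The proof in [1] has four lemmas. Two are structural, and each is proved by contradiction by comparing two executions of the mechanism. The first says that the outputs at successive stages are nested. The second says that a new execution on any set of rejected customers would serve nobody. The other two lemmas use these facts to bound the production and rejection costs.

We obtain both cost bounds without the structural lemmas.

- For production, we take the union of all the outputs *together with the optimal accepted set*. Each member's share in this union is at most their share in the set they came from.
- For rejection, we sort customers by *the last execution that removes them*. The removals that FairShare has already performed then give exactly the inequalities needed for summability.

Each argument takes a few lines, with no induction, contradiction, or auxiliary execution. All that we use about the mechanism is its stopping test and its removal test. As a by-product, the analysis also allows the parameter $c$ to change between stages.

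**1.3. Literature Review.** The algorithm, Theorem 1, Corollary 1, and the statements of our two cost bounds are due to Elmachtoub and Levi [1]. Our comparisons refer to the manuscript version of their paper. The mechanism is due to Moulin [3]; see also Moulin and Shenker [4]. Roughgarden and Sundararajan [7] introduced summability in order to analyze a single, offline execution. From them we take the plan of bounding production by budget balance and rejection by summability, and the idea of listing the players removed in one execution in reverse order.

It is well known that, under cross-monotonicity, the sets whose members can all afford their shares are closed under union, and that the mechanism outputs the largest such set (see Jain and Mahdian [2]). This characterization would give a common proof of the two structural lemmas of [1]. We borrow the idea of taking a union, but we neither use nor reprove the characterization. Our additions are to put the optimal solution into the union and to order removals across different executions.

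Section 2 fixes notation, and Section 3 describes FairShare and contains the whole proof. Section 4 gives an example, Section 5 treats a varying parameter, and Section 6 concludes.

## 2. General Model and Notation

Customers $1,\dots,N$ arrive in this order. Write $U_k=\{1,\dots,k\}$ and $U=U_N$. Customer $k$ has a rejection cost $r_k\ge 0$, and $R(T)=\sum_{k\in T}r_k$. Serving a set $T\subseteq U$ costs $P(T)$, where $P$ is nondecreasing and $P(\emptyset)=0$.

An online algorithm decides irrevocably on each customer at arrival. It thereby partitions $U$ into an accepted set $\mathcal A$ and a rejected set $\mathcal R$, at a cost of
$$C(U)=P(\mathcal A)+R(\mathcal R).$$
Let $(\mathcal A^*,\mathcal R^*)$ be a partition of minimum cost, and let $C^*(U)=P(\mathcal A^*)+R(\mathcal R^*)$. The algorithm is *$\rho$-competitive* if $C(U)\le\rho\, C^*(U)$ on every input.

## 3. Algorithm

A *cost sharing scheme* $\chi$ assigns a share $\chi(i,T)$ to each $i\in T\subseteq U$. The shares for $T$ can be evaluated once the members of $T$ have arrived. Given a parameter $c>0$, the mechanism and the algorithm are as follows.

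> **Moulin Mechanism $M(\chi,T,c)$.** While some $j\in T$ has $cr_j<\chi(j,T)$, remove any one such $j$ from $T$. Output the set that remains.

> **FairShare.** When customer $k$ arrives, compute $S_k=M(\chi,U_k,c)$. Accept $k$ if $k\in S_k$, and reject $k$ otherwise.

We call the execution that computes $S_k$ *run $k$*. It starts from all of $U_k$, including the customers rejected earlier, so one customer may be removed in several runs.

Let $\beta,\gamma>0$, and let $\alpha(\cdot)$ be nonnegative and nondecreasing. The scheme $\chi$ is

1. *cross-monotonic* if $\chi(i,T)\le\chi(i,S)$ whenever $i\in S\subseteq T$;
2. *$(\beta,\gamma)$-budget balanced* if $P(T)/\gamma\le\sum_{i\in T}\chi(i,T)\le\beta P(T)$ for every $T$;
3. *$\alpha$-summable* if every list $j_1,\dots,j_q$ of distinct customers satisfies
$$\sum_{l=1}^q\chi(j_l,\{j_1,\dots,j_l\})\le\alpha(q)\,P(\{j_1,\dots,j_q\}).$$

**3.1. Analysis.** Assume that $\chi$ has these three properties. We begin with the production cost, which we bound by pricing a larger set.

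**Lemma 1.** *FairShare satisfies $P(\mathcal A)\le\gamma\beta P(\mathcal A^*)+\gamma cR(\mathcal R^*)$.*

*Proof.* Let $W=\mathcal A^*\cup S_1\cup\dots\cup S_N$, which contains $\mathcal A$. Each $i\in W\setminus\mathcal A^*$ lies in some $S_k$, so cross-monotonicity and the stopping test of run $k$ give $\chi(i,W)\le\chi(i,S_k)\le cr_i$. Each $i\in\mathcal A^*$ has $\chi(i,W)\le\chi(i,\mathcal A^*)$ by cross-monotonicity. Hence
$$
P(\mathcal A)\le P(W)\le\gamma\sum_{i\in W}\chi(i,W)
\le\gamma\sum_{i\in\mathcal A^*}\chi(i,\mathcal A^*)+\gamma cR(\mathcal R^*)
\le\gamma\beta P(\mathcal A^*)+\gamma cR(\mathcal R^*).
$$
The first inequality is monotonicity of $P$, and the second and fourth are budget balance. The third sums the bounds above and uses $W\setminus\mathcal A^*\subseteq\mathcal R^*$. $\square$

For the rejection cost, the only task is to choose the list to which summability is applied.

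**Lemma 2.** *FairShare satisfies $R(\mathcal R)\le R(\mathcal R^*)+\frac{\alpha(N)}{c}P(\mathcal A^*)$.*

*Proof.* Let $Q=\mathcal R\cap\mathcal A^*$. Each $j\in Q$ is removed in run $j$, so there is a last run $t(j)\ge j$ that removes $j$. List $Q$ as $j_1,\dots,j_q$ by nondecreasing $t(j)$, putting customers with the same last run in reverse order of their removal in that run. Write $Q_l=\{j_1,\dots,j_l\}$.

Fix $l$, let $t=t(j_l)$, and let $T$ be the current set just before run $t$ removes $j_l$. Every $i$ listed before $j_l$ takes part in run $t$, because $i\le t(i)\le t$. That run removes $i$ either never (if $t(i)<t$) or after $j_l$ (if $t(i)=t$). Thus $Q_l\subseteq T$, and the removal test and cross-monotonicity give
$$
cr_{j_l}<\chi(j_l,T)\le\chi(j_l,Q_l).\tag{1}
$$
Summing over $l$,
$$
cR(Q)\le\sum_{l=1}^q\chi(j_l,Q_l)\le\alpha(q)P(Q)\le\alpha(N)P(\mathcal A^*).
$$
The second inequality is summability, and the third is monotonicity of $\alpha$ and $P$. The rejected customers outside $Q$ belong to $\mathcal R^*$, so they cost at most $R(\mathcal R^*)$. $\square$

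The main theorem is the sum of the two bounds.

**Theorem 1 (Elmachtoub and Levi [1]).** *Let $\chi$ be a cross-monotonic, $(\beta,\gamma)$-budget balanced, $\alpha$-summable cost sharing scheme for $P$. For every $c>0$, FairShare is $\max\left(1+\gamma c,\ \frac{\alpha(N)}{c}+\gamma\beta\right)$-competitive.*

*Proof.* By Lemmas 1 and 2,
$$
\begin{aligned}
C(U)&\le(1+\gamma c)R(\mathcal R^*)+\left(\frac{\alpha(N)}{c}+\gamma\beta\right)P(\mathcal A^*)\\
&\le\max\left(1+\gamma c,\ \frac{\alpha(N)}{c}+\gamma\beta\right)C^*(U).\qquad\square
\end{aligned}
$$

Multiplying the bound of Lemma 1 by $d$ before adding covers approximate or online production.

**Corollary 1 ([1]).** *Under the assumptions of Theorem 1, if the accepted customers are served at cost at most $dP(\mathcal A)$, then FairShare is $\max\left(1+\gamma cd,\ \frac{\alpha(N)}{c}+\gamma\beta d\right)$-competitive.*

## 4. Applications

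Since the theorem is unchanged, so are its applications in [1]. For example, let $P$ be the optimal cost of metric uncapacitated facility location with unit demands. The scheme of Pál and Tardos [5] is cross-monotonic, and its shares for a set $T$ sum to between $P(T)/3$ and $P(T)$. Roughgarden and Sundararajan [6, Theorem 3.3] show that it is summable with $\alpha(n)=H_n$, the $n$th harmonic number. Theorem 1 therefore gives the ratio $\max(1+3c,\ H_N/c+3)$. If $N$ is known, choosing $c=\sqrt{H_N}$ makes this $O(\sqrt{\log N})$.

## 5. Extensions for a Varying Parameter

This section is not needed for Theorem 1. Suppose that run $k$ uses its own parameter $c_k>0$. Our proofs still apply, with $\max_k c_k$ in place of $c$ in Lemma 1 and $\min_k c_k$ in place of $c$ in Lemma 2. The outputs, however, need no longer be nested. For instance, $P(T)=|T|$, $\chi\equiv1$, $r_1=r_2=1$, $c_1=1$ and $c_2=1/2$ give $S_1=\{1\}$ and $S_2=\emptyset$. So the argument does not rely on nestedness even implicitly.

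A varying parameter is useful when $N$ is unknown. The manuscript version of [1] obtains the ratio $O(\sqrt{\alpha(N)})$, for constant $\beta$ and $\gamma$, by choosing $c$ from an estimate of $N$. The following variant needs only the function $\alpha$. We include it to illustrate the method and claim no priority for it.

**Theorem 2.** *Let $\chi$ be as in Theorem 1, with $\alpha(1)>0$. If run $k$ uses $c_k=\sqrt{\alpha(k)}$, then FairShare is $\max\left(1+\gamma\sqrt{\alpha(N)},\ 2\sqrt{\alpha(N)}+\gamma\beta\right)$-competitive.*

*Proof.* The $c_k$ are nondecreasing, so Lemma 1 holds with $c=c_N$. In the notation of the proof of Lemma 2, it remains to show that $R(Q)\le2c_NP(\mathcal A^*)$. We may assume $q\ge1$.

Since $Q_l\subseteq T\subseteq U_t$, we have $t\ge l$. Inequality (1) now holds with $c=c_t$, and so gives $c_lr_{j_l}\le\chi(j_l,Q_l)$. Put $X_l=\sum_{m=1}^l\chi(j_m,Q_m)$ and $X_0=0$. Summability gives $X_l\le\alpha(l)P(Q_l)\le c_l^2P(\mathcal A^*)$. Therefore
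$$
\begin{aligned}
R(Q)\le\sum_{l=1}^q\frac{X_l-X_{l-1}}{c_l}
&=\frac{X_q}{c_q}+\sum_{l=1}^{q-1}\frac{X_l}{c_lc_{l+1}}(c_{l+1}-c_l)\\
&\le\Big(c_q+\sum_{l=1}^{q-1}(c_{l+1}-c_l)\Big)P(\mathcal A^*)\\
&\le2c_NP(\mathcal A^*).
\end{aligned}
$$
The equality is summation by parts. The next inequality uses the bound on $X_l$ and $c_l\le c_{l+1}$, and the last holds because the sum telescopes. $\square$

## 6. Conclusion

The competitive ratio of FairShare follows directly from the two tests that define the Moulin mechanism and the three assumed properties of the cost shares. The stopping test bounds the production cost once all outputs are merged with the optimal solution. The removal test bounds the rejection cost once customers are sorted by their last removal.
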